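# The Minimax Time of Safe Restoration under Weakly Visible Irreversible Damage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bistable plant must be driven into its recovery basin through $d$ routes of unknown toxicity. One route is harmless, and the others have toxicities in $[1-\ell,1]$. Damage is irreversible. It is seen only through a drag of size $\rho$, in output samples with Gaussian noise of level $\sigma$. We treat known smooth plants of any state dimension in which drag shifts the resting output to first order and basin transfer needs more exposure than the damage tolerance. With $L=\log(1/\alpha)$, the shortest horizon for safe restoration with probability $1-\alpha$ is of order
$$(\sigma/\rho)^2\,d^2L\,\bigl(1+d\ell\min\{1,\ell L\}\bigr).$$
This holds for $\rho\le\min\{\rho_0,\sigma^2\}$, $d\ge d_0$ and $\alpha\le0.1$, where $\rho_0$, $d_0$ and the implied constants depend only on the plant. The lower bound covers all randomized feedback policies. For fixed $\ell>0$ the horizon is cubic in $d$, whereas a linear horizon would suffice if test damage could be erased.

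## I. Introduction

Some treatments are meant to be stopped. In chronic myeloid leukemia, remission without further treatment has been modeled as arrival in a second basin of attraction [2]. Myers [1] studies the resulting control problem when treatment causes permanent damage through an unknown route. For a scalar plant and two candidate routings, he shows that no input is safe for both candidates and restores either once basin transfer needs enough exposure. He also proves a necessary risk inequality for noisy feedback. That paper leaves open what probing can achieve within a given horizon, what happens with several recovery variables, and which routing differences matter.

We address these questions for any number of routes. Every test of a route spends tolerance that cannot be recovered, and the sensor responds only to the total damage caused so far. More routes therefore force smaller test doses, which take longer to read.

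Suppose that one of $d$ routes is harmless and the other toxicities lie in $[1-\ell,1]$. Let $\rho$ be the size of the drag, $\sigma$ the noise level and $\alpha\le0.1$ the allowed risk. Under Assumptions 1–3, for $\rho\le\min\{\rho_0,\sigma^2\}$ and $d\ge d_0$, the shortest horizon satisfies
$$N^*\asymp\frac{\sigma^2}{\rho^2}\,d^2L\,(1+d\zeta),\qquad L:=\log\frac1\alpha,\quad \zeta:=\ell\min\{1,\ell L\}.\tag{1}$$
One may take $d_0=2$ when basin transfer needs more than twice the tolerance, as in the obstructed regime of [1]. Our results are as follows.

- Below the exposure needed for basin transfer, no input can amplify the effect of damage by more than a constant (Lemma 2).
- Screening random groups of routes at increasing doses attains (1) (Theorem 1).
- No feedback policy is faster by more than a constant factor (Theorems 2 and 3). At fixed risk, the spread $\ell$ among the *toxic* routes begins to matter at $\ell\asymp d^{-1/2}$.

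*Related work.* Myers [1] and Saligrama [3] bound the evidence available before an irreversible commitment. Saligrama also gives a list bound for several alternatives, and a recovery result that requires repeatable safe experiments. Guo and Wang [4] give a pairwise information bound under resource depletion. No argument based on a fixed pair of models can give (1), because every pair is handled in time independent of $d$ (Remark 1). Safe identification has also been studied with a constraint on each dose [5] or each episode [6], and Chen [7] studies bandits with a monotone scalar action. In those models each observation reports on the current action. Here it reports on all past actions together.

Our policy adapts median elimination [8] and borrows random grouping from adaptive sparse recovery [9]. Hiding one coordinate among random nuisance coordinates, and comparing laws through Hellinger affinities, are familiar ideas from [10], [11]. Smooth priors that vanish at their endpoints are standard in the van Trees method [12]. The new step in our lower bound selects a perturbation after seeing the whole record, using the monotonicity of exposure, and applies it with both signs.

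## II. Problem formulation

The input consists of a drive $v$ and an allocation $p$. The drive lies in a compact subset $V\ni0$ of a Euclidean space, and $p$ is a probability vector over the $d$ routes. For a toxicity vector $\theta$, the dynamics are
$$\dot y=f\bigl(y,v,\rho h(w)\bigr),\qquad \dot x=p\,\varphi(v),\qquad w=\langle\theta,x\rangle,\tag{2}$$
with $y(0)=y_D\in\mathbb R^n$, $x(0)=0$ and $\rho>0$. Here $x_i$ is the exposure through route $i$, $\sum_ix_i$ is the total exposure, and $w$ is the damage. Failure occurs when $w\ge\Theta$, where $\Theta>0$. The third argument of $f$ is the *drag* $\kappa$, and the *undamaged plant* has $\kappa\equiv0$. The output is $c^\top y$. Only $\theta$ is unknown.

**Assumption 1 (Bistable plant).** The field $f$ is $C^2$, and solutions with bounded drive and drag exist for all time.

1. *Bistability.* The field $f(\cdot,0,0)$ has distinct equilibria $y_D$ and $y_H$ with Hurwitz Jacobians. For small constant drag they continue to equilibria $y_D(\kappa)$ and $y_H(\kappa)$.
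2. *Crossable barrier.* Some drive $\bar v$ on $[0,\bar T]$ takes the undamaged plant from $y_D$ into the basin of $y_H$. We write $\bar J$ for its exposure.
3. *Visible drag.* We have $c^\top y_D'(0)\ne0$.

**Assumption 2 (Exposure and drag maps).** The rate $\varphi:V\to[0,\infty)$ is continuous and vanishes exactly at $0$. The map $h$ is $C^2$ on $[0,\Theta]$, with $h(0)=0$ and $h'(0)\neq0$.

We extend $h$ to a compactly supported $C^2$ function on $\mathbb R$. This defines (2) for every $\theta\in\mathbb R^d$. For nonnegative $\theta$ it changes nothing before failure.

Let $K(J)$ be the closure of the set of states that the undamaged plant can reach from $y_D$ with exposure at most $J$. The *crossing exposure* $J_*$ is the supremum of those $J$ for which $K(J)$ is a compact subset of the basin of $y_D$.

**Assumption 3 (Exposure obstruction).** We have $J_*>\Theta$.

Some such condition is needed. If $\bar J<\Theta$ and $\rho$ is small, the drive $\bar v$ safely restores every $\theta\in[0,1]^d$ without observations.

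Fix $J_0\in(\Theta,J_*)$, taking $J_0>2\Theta$ if $J_*>2\Theta$. Let $d_0$ be the least integer $d\ge2$ with
$$J_0-\frac{J_0}{\lfloor d/2\rfloor+1}\ge\Theta.\tag{3}$$
Then (3) holds for all $d\ge d_0$, and $d_0=2$ if $J_*>2\Theta$.

**Definition 1 (Policies and safe restoration).** A policy with horizon $N$ observes $m_k=c^\top y(k)+\sigma\xi_k$ for $k=1,\dots,N$, where the $\xi_k$ are independent standard Gaussians. It may use an independent seed $U$. On $[k,k+1)$ its input is a measurable function of $(t,U,m_{1:k})$, and $v=0$ after time $N$. It *safely restores* the plant if $w(N)<\Theta$ and $y(t)\to y_H(\rho h(w(N)))$.

**Definition 2 (Routing class and minimax time).** For $\ell\in[0,1]$, let
$$\mathcal C(d,\ell):=\{\theta:\ \text{for some }j,\ \theta_j=0\text{ and }\theta_i\in[1-\ell,1]\text{ for all }i\ne j\}.$$
The *minimax time* of a class is the least horizon at which a single policy safely restores every member with probability at least $1-\alpha$. For $\mathcal C(d,\ell)$ we denote it by $N^*(d,\ell,\alpha)$.

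Throughout, $0<\alpha\le0.1$, and $L$ and $\zeta$ are as in (1). The positive constants $C$, $\lambda$ and $\rho_0\le1$ depend only on the plant data $(f,V,\varphi,h,c,\Theta)$ and the fixed choices above. They may change between occurrences.

**Lemma 1 (Settling).** Let $K'$ be a compact subset of the basin of $y_*\in\{y_D,y_H\}$. For all sufficiently small constant drags $\kappa$, undriven solutions starting in $K'$ satisfy $|y(t)-y_*(\kappa)|\le Ce^{-\lambda t}$, with constants that may depend on $K'$.

*Proof.* Take a quadratic Lyapunov function for the Jacobian at $y_*$ and recenter it at $y_*(\kappa)$. For small $\kappa$ it decays exponentially on a sublevel set of fixed size. The undamaged flow brings all of $K'$ well inside this set in a fixed time. By continuous dependence, so does the flow with small $\kappa$. ∎

## III. Bounded exposure and safe screening

A controller might try to magnify a weak drag by holding the state where trajectories separate. We first show that limited exposure prevents this.

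For a fixed input, let $\mu_k(\theta)$ be the value of $c^\top y(k)/\sigma$ under $\theta$. For $u\in\mathbb R^d$, put $w_u(t):=\langle u,x(t)\rangle$. Define
$$S:=\frac{N\rho^2}{\sigma^2},\qquad \|e\|_2^2:=\frac1N\int_0^Ne(t)^2\,dt,\qquad\|e\|_\infty:=\sup_{[0,N]}|e|.$$

**Lemma 2 (No amplification below the crossing exposure).** Let $\rho\le\rho_0$, and let the input have total exposure at most $J_0$. For every $\theta\in\mathbb R^d$, the state stays in a fixed compact subset of the basin of $y_D$, and restoration does not occur. For every $u\in\mathbb R^d$,
$$\sum_{k=1}^N\bigl(\mu_k(\theta+u)-\mu_k(\theta)\bigr)^2\le CS\|w_u\|_2^2,\tag{4}$$
$$\sum_{k=1}^N\bigl(\mu_k(\theta+u)+\mu_k(\theta-u)-2\mu_k(\theta)\bigr)^2\le CS\|w_u\|_2^2\,\|w_u\|_\infty^2.\tag{5}$$

*Proof.* We show that all but boundedly many time windows contract, then differentiate in $\theta$. Let $z$ be the undamaged trajectory. It stays in $K:=K(J_0)$.

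First, undriven trajectories from $K$ converge uniformly to $y_D$, where the Jacobian is Hurwitz. Hence, for some $T_0$, their linearizations have transition matrices of norm at most $1/4$ at time $T_0$. On a window of length $T_0$, small exposure forces $\int|v|$ to be small, since $\varphi$ has a positive lower bound outside each neighborhood of $0$.

Grönwall's inequality now gives $\eta_0,\epsilon_0>0$ with the following property. Let $F(t)$ be any measurable matrix function within $\epsilon_0$ of $\partial_yf(z(t),v(t),0)$. Then its transition matrix $\Phi_F$ has norm at most $1/2$ across each window with exposure at most $\eta_0$. At most $J_0/\eta_0$ disjoint windows have more exposure, and each contributes a bounded factor. Therefore
$$\|\Phi_F(t,t')\|\le Ce^{-\lambda(t-t')},\qquad t\ge t'.\tag{6}$$

Second, while $y-z$ is small, it solves a linear equation with such a matrix $F$, namely an averaged Jacobian, and with forcing $O(\rho)$. By (6) and a continuity argument, $|y-z|\le C\rho$ for all time when $\rho_0$ is small. Thus $y$ stays in a fixed compact subset of the basin of $y_D$. For small $\kappa$ this set excludes $y_H(\kappa)$.

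Finally, let $y_1$ and $y_2$ be the first and second derivatives in $s\in[-1,1]$ of the state under $\theta+su$. They start at zero and satisfy
$$\dot y_1=Fy_1+O(\rho|w_u|),\qquad \dot y_2=Fy_2+O(|y_1|^2+\rho w_u^2),$$
where $F$ obeys (6). Write $(\mathcal Ke)(t):=\int_0^te^{-\lambda(t-t')}e(t')\,dt'$. Uniformly in $s$,
$$|y_1|\le C\rho\,\mathcal K|w_u|,\qquad |y_2|\le C\rho\|w_u\|_\infty\,\mathcal K\bigl(|w_u|+\mathcal K|w_u|\bigr).$$
Cauchy–Schwarz gives $(\mathcal Ke)^2\le\lambda^{-1}\mathcal K(e^2)$. Hence both $\sum_{k\le N}(\mathcal Ke)(k)^2$ and $\int_0^N(\mathcal Ke)^2$ are at most $CN\|e\|_2^2$. The first difference of the state is $\int_0^1y_1\,ds$, and the second is $\int_{-1}^1(1-|s|)y_2\,ds$. This proves (4) and (5). ∎

The sufficient horizon also applies without a harmless route. For $\gamma\in(0,1]$, let
$$\mathcal R_\gamma(d):=\{\theta\in[0,1]^d:\ \bar J\min_i\theta_i\le(1-\gamma)\Theta\}.$$
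These are all the routings under which $\bar v$ could be applied with a fraction $\gamma$ of the tolerance to spare, if $\theta$ were known.

**Theorem 1 (Sufficient horizon).** Let Assumptions 1–3 hold, with $d\ge2$ and $\rho\le\min\{\rho_0,\sigma^2\}$. Then
$$N^*(d,\ell,\alpha)\le C(\sigma/\rho)^2d^2L(1+d\zeta).$$
The minimax time of $\mathcal R_\gamma(d)$ is at most $C_\gamma(\sigma/\rho)^2d^3L$, where $C_\gamma$ also depends on $\gamma$.

*Proof.* We halve a list of routes repeatedly, then restore through the survivor. For $\mathcal C(d,\ell)$, set $\gamma=1$. Constants in this proof may depend on $\gamma$. Let $\Gamma(w):=c^\top y_D(\rho h(w))$. By Assumptions 1 and 2, we can fix $\eta\in(0,1/8]$ with
$$4\eta\le J_0,\qquad \eta(4+8\bar J)<\gamma\Theta,\qquad |\Gamma'|\ge\rho/C\ \text{ on }[0,4\eta].$$

*The policy.* List all routes, repeating some so that the length $d'<2d$ is a power of two. For $\mathcal R_\gamma(d)$, take $g_0=1$. For $\mathcal C(d,\ell)$, let $g_0$ be the largest power of two not exceeding
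$$\min\bigl\{d'/2,\ \max\{1,1/(100\zeta)\}\bigr\},$$
with $1/0=\infty$. For rounds $r=0,\dots,\log_2d'-1$, set
$$g_r=\max\{1,g_02^{-r}\},\qquad \delta_r=\frac{\eta(3/2)^r}{d'},\qquad \epsilon_r=\eta(3/4)^r,\qquad T_r=\Bigl\lceil\frac{C_1\sigma^2(r+1)L}{\rho^2\epsilon_r^2\delta_r^2}\Bigr\rceil,$$
where $C_1$ is a large constant. A *reading* sets $v=0$, waits $T_r$ time units and averages the next $T_r$ samples. It returns the $\hat w\in[0,4\eta]$ for which $\Gamma(\hat w)$ is nearest to this average.

In round $r$, partition the list uniformly at random into groups of size $g_r$. For each group in turn, take a reading, give each entry exposure $\delta_r$ using a fixed nonzero drive, and take a second reading. The group's *score* is the increase in $\hat w$ divided by $\delta_r$. Keep the half of the groups with the lowest scores. After the last round, apply $\bar v$ through the remaining route.

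*Accuracy of scores.* Screening uses exposure $\sum_rd'2^{-r}\delta_r\le4\eta$ on every sample path. Lemmas 1 and 2 therefore bound the error of a reading by
$$(C/\rho)\bigl(e^{-\lambda T_r}+\sigma|\xi|/\sqrt{T_r}\bigr),$$
where $\xi$ is standard Gaussian. Since $\sigma^2\ge\rho$ and $\epsilon_r\delta_r\le1$, we have $T_r\ge C_1/(\rho\epsilon_r\delta_r)$. For large $C_1$, the first term is at most $\epsilon_r\delta_r/4$, and the second exceeds $\epsilon_r\delta_r/4$ with probability at most $\alpha2^{-r}/24$. Each score is thus within $\epsilon_r$ of its group's summed toxicity, except with probability $\alpha2^{-r}/12$.

Suppose that $g_r>1$. Then $g_r\le2^{-r}/(100\zeta)$ and $\ell^2\le\zeta\le1/200$. If the list has only zero toxicities, any selection is correct. Otherwise let $\bar\theta>1/2$ be the mean of its nonzero toxicities. Condition on the positions of the zeros in the partition.

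A group with $g'$ nonzero entries then has summed toxicity within $1/8$ of $g'\bar\theta$, except with probability $\alpha2^{-r}/12$. If $\zeta=\ell$, this is certain, because $g_r\ell\le1/100$. If $\zeta=\ell^2L>0$, Hoeffding's inequality for sampling without replacement [13] bounds the exceptional probability by
$$2\exp\Bigl(-\frac1{32g_r\ell^2}\Bigr)\le2e^{-3\cdot2^rL}\le\frac{\alpha2^{-r}}{12}.$$

*Progress in one round.* Call a group *accurate* if its score bound holds and, when $g_r>1$, the last bound also holds. Each group is inaccurate with probability at most $\alpha2^{-r}/6$. Fix an entry of least toxicity. By Markov's inequality, with probability at least $1-\alpha2^{-r-1}$, its group is accurate and fewer than half of all groups are inaccurate. If its group is then discarded, some retained accurate group has no larger score.

When $g_r=1$, the least toxicity in the list therefore rises by at most $2\epsilon_r$. The rounds with $g_r>1$ come first, so inductively their lists contain a zero. An accurate group with a zero scores at most $(g_r-1)\bar\theta+1/4$. An accurate group without one scores at least $g_r\bar\theta-1/4$, which is larger. Hence a zero survives.

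*Restoration.* Summing over rounds, the survivor has toxicity at most $\min_i\theta_i+8\eta$ with probability at least $1-\alpha$. The final damage is then at most
$$4\eta+\bar J\bigl(\min_i\theta_i+8\eta\bigr)<\Theta.$$
After the last reading the state is within $O(\rho)$ of $y_D$, and the drag is always $O(\rho)$. By continuous dependence, $\bar v$ takes the state into a fixed compact subset of the basin of $y_H$. Lemma 1 gives restoration.

*Duration.* Each round has at most $d'/g_0$ groups, and each group takes time at most $4T_r+C$. The horizon is at most
$$C\frac{d'}{g_0}\frac{\sigma^2}{\rho^2}d^2L\sum_{r\ge0}(r+1)(8/9)^{2r}.$$
We have $d'/g_0\le C(1+d\zeta)$ for $\mathcal C(d,\ell)$, and $d'/g_0<2d$ for $\mathcal R_\gamma(d)$. ∎

**Remark 1 (Two easier problems).** Any two members of $\mathcal C(d,\ell)$ can be handled in time $O(\sigma^2L/\rho^2)$ by screening one harmless route from each. Alternatively, suppose that test damage could be erased. The same proof with $g_0=1$ and $\delta_r=\eta$ then handles all of $\mathcal C(d,\ell)$ in time $O(\sigma^2dL/\rho^2)$, since $\sum_r(r+1)2^{-r}(4/3)^{2r}$ converges.

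## IV. Hidden routes and noisy feedback

Throughout this section, $\rho\le\rho_0$ and $d\ge d_0$. We fix a policy with horizon $N$ that safely restores every member of $\mathcal C(d,\ell)$ with probability at least $1-\alpha$.

*Truncated experiment.* Switch off the policy's drive permanently when total exposure reaches $J_0$, but continue sampling. The record $R=(U,m_{1:N})$ of this truncated policy determines its input, and hence $x(\cdot)$ and every $\mu_k(\theta)$. The latter depends only on $\theta$ and $(U,m_{1:k-1})$.

For $\theta\in\mathbb R^d$, let $P_\theta$ be the law of $R$. Let $p_\theta$ be its density with respect to the seed law times Lebesgue measure. For every record,
$$\frac{p_{\theta'}}{p_\theta}=\exp\Bigl(\sum_k\Delta_k\xi_k-\frac12\sum_k\Delta_k^2\Bigr),\tag{7}$$
where $\Delta_k=\mu_k(\theta')-\mu_k(\theta)$ and $\xi_k=m_k/\sigma-\mu_k(\theta)$.

If $\theta\in\mathcal C(d,\ell)$, $\theta_j=0$ and $(J_0-a)\min_{i\ne j}\theta_i\ge\Theta$, then
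$$P_\theta\bigl(x_j(N)\le a\bigr)\le\alpha.\tag{8}$$
To see this, run the original and truncated policies with the same seed and noise. If exposure stays below $J_0$, they coincide and Lemma 2 excludes restoration. If exposure reaches $J_0$ with $x_j\le a$, the original policy has already caused damage at least $\Theta$.

We will use the inequality
$$\log\frac1{2\sqrt\alpha}\ge\frac L6,\tag{9}$$
which holds because $\alpha\le0.1$.

**Proposition 1 (Cost of sharing the tolerance).** We have $S\ge d^2L/C$.

*Proof.* We make a lightly used route harmless. Let $a=J_0/(\lfloor d/2\rfloor+1)$. At most half of the routes receive exposure above $a$. So for some $j$, the event $E=\{x_j(N)\le a\}$ has $P_{\mathbf 1}(E)\ge1/2$, where $\mathbf 1=(1,\dots,1)$.

Put $\theta=\mathbf 1-\mathbf e_j$ and $\Delta_k=\mu_k(\theta)-\mu_k(\mathbf 1)$. On $E$, (4) gives $\sum\Delta_k^2\le CS/d^2$. Under $P_{\mathbf 1}$, both variables $\Lambda^\pm=\exp(\pm\sum\Delta_k\xi_k-\frac12\sum\Delta_k^2)$ have mean one. Cauchy–Schwarz, (7), (3) and (8) give
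$$\tfrac12e^{-CS/d^2}\le\mathbb E_{\mathbf 1}\bigl[1_E\sqrt{\Lambda^+\Lambda^-}\bigr]\le\sqrt{P_\theta(E)}\le\sqrt\alpha.$$
Now apply (9). ∎

To obtain the cubic term, we make one route harmless and adjust the others so that the damage history barely changes. The next lemma supplies the adjustments. It uses the fact that every $x_i$ is nondecreasing.

**Lemma 3 (Hidden directions).** Fix a record and an integer $q\ge1$ with $M:=200q\le d$. Consider pairs $(A,j)$ with $j\in A\subseteq\{1,\dots,d\}$ and $|A|=M$. One can declare some pairs *usable*, and assign to each usable pair a vector $u\in d^{-2}\mathbb Z^d$ supported on $A$, such that
$$u_j=1,\qquad\sum_{i\ne j}u_i^2\le1,\qquad\|w_u\|_\infty\le\frac Cd,\qquad\|w_u\|_2^2\le\frac C{Md^2}.\tag{10}$$
A uniformly random pair is unusable with probability at most $0.03$. For such a pair and any fixed numbers $z_i\ge0$,
$$\mathbb E\Bigl[1_{\rm usable}\sum_{i\ne j}u_i^2z_i\Bigr]\le\frac4d\sum_{i=1}^dz_i.\tag{11}$$

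*Proof.* We project away $q$ checkpoints of the exposure path. Let $x_A$ be the restriction of $x$ to $A$, and let $X=\sum_{i\in A}x_i(N)$. The checkpoints are the values of $x_A$ when its coordinate sum first equals $X/q,2X/q,\dots,X$. By monotonicity, every $x_A(t)$ is within $\ell_1$ distance $X/q$ of a checkpoint.

Let $\Pi$ be the orthogonal projector of $\mathbb R^A$ onto their span, and put $e(t)=(\mathrm{Id}-\Pi)x_A(t)$. Then
$$|e(t)|\le\frac Xq,\qquad\sum_{j\in A}\|e_j\|_2^2\le\frac{X^2}{q^2},\qquad\sum_{j\in A}\Pi_{jj}\le q.$$
For uniformly random $A$ we also have $\mathbb EX\le J_0M/d$. Declare $(A,j)$ usable if
$$\Pi_{jj}\le\frac12,\qquad\|e_j\|_2^2\le\frac{100X^2}{q^2M},\qquad X\le\frac{100J_0M}d.$$
By Markov's inequality, each condition fails with probability at most $0.01$.

For a usable pair, let $\tilde u=(\mathrm{Id}-\Pi)\mathbf e_j/(1-\Pi_{jj})$. Then $\tilde u_j=1$, and
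$$\sum_{i\ne j}\tilde u_i^2=\frac{\Pi_{jj}}{1-\Pi_{jj}}\le1,\qquad w_{\tilde u}(t)=\frac{e_j(t)}{1-\Pi_{jj}}.$$
Since $X/q\le C/d$, the vector $\tilde u$ satisfies (10). Obtain $u$ by rounding each coordinate toward zero to a multiple of $d^{-2}$. This changes $w_{\tilde u}$ by at most $J_0/d^2$, so (10) persists.

Finally, $|u_i|\le2|\Pi_{ij}|$ for $i\ne j$, and $\sum_j\Pi_{ij}^2=\Pi_{ii}\le1$. Averaging over $j\in A$ bounds the sum in (11) by $(4/M)\sum_{i\in A}z_i$. Averaging over $A$ proves (11). ∎

This construction is measurable in $R$. However, the direction $u$ depends on the whole record, so it does not define a fixed alternative model. We handle this dependence by mixing over toxicities and perturbing with both signs.

Let $\nu$ be a probability density on $\mathbb R$. Draw the $\theta_i$ independently from $\nu$, and draw $R$ from $P_\theta$. Fix $j$. Let $P^-_j$ be the law of the record when $\theta_j$ is replaced by $0$. For $u$ with $u_j=1$, define
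$$\theta^\pm:=\theta\pm\theta_ju,\qquad H(u):=\frac{\sqrt{p_{\theta^+}(R)\,p_{\theta^-}(R)}}{p_\theta(R)}\ \prod_{i\ne j}\frac{\sqrt{\nu(\theta_i^+)\nu(\theta_i^-)}}{\nu(\theta_i)}.\tag{12}$$

**Lemma 4 (Reflection).** Let $I$ range over a finite set. Let vectors $u_I$ with $(u_I)_j=1$ and weights $\omega_I\ge0$ with $\sum_I\omega_I\le1$ be measurable functions of $R$. For every set $E$ of records,
$$\sqrt{P_j^-(E)}\ \ge\ \mathbb E\Bigl[1_E(R)\sum_I\omega_IH(u_I)\Bigr].\tag{13}$$

*Proof.* We change variables separately for each record. Let $P_j^+$ be the law of the record when $\theta_j$ is replaced by $2\theta_j$. For fixed $R$ and $I$, the map that keeps $\theta_j$ and sends each other $\theta_i$ to $\theta_i\pm\theta_j(u_I)_i$ has unit Jacobian. The density of $P_j^\pm$ at $R$ therefore equals
$$\int_{\mathbb R^d}G_I^\pm(R,\theta)\,d\theta,\qquad G_I^\pm:=\nu(\theta_j)\,p_{\theta^\pm}(R)\prod_{i\ne j}\nu(\theta_i^\pm),$$
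where $\theta^\pm$ is formed with $u_I$. Multiply by $\omega_I$, sum over $I$ and integrate over $E$. Cauchy–Schwarz gives
$$\sqrt{P_j^+(E)P_j^-(E)}\ge\int_E\sum_I\omega_I\int\sqrt{G_I^+G_I^-}\,d\theta\,dR.$$
The right side is at least the expectation in (13), and $P_j^+(E)\le1$. ∎

**Theorem 2 (Necessary horizon).** Let Assumptions 1–3 hold, with $d\ge d_0$, $\rho\le\rho_0$ and any $\sigma>0$. Then
$$N^*(d,\ell,\alpha)\ge C^{-1}(\sigma/\rho)^2d^2L(1+d\zeta).$$

*Proof.* We average hidden directions from disjoint batches, so that each toxic route moves only slightly, and then apply Lemma 4. By Proposition 1 we may assume $\ell>0$.

Fix $\chi\in(0,1)$ with $(1-\chi)^2J_0\ge\Theta$. For a constant $C_2\ge40/\chi$, set
$$g:=\lceil C_2/\zeta\rceil\le\frac{2C_2}{\zeta},\qquad\beta:=\frac{8\pi^2}{(\chi g\ell)^2}.$$
Since $\zeta\le\ell$, we have $\chi g\ell\ge40$ and $\beta\le1/20$. Since $\zeta\le\ell^2L$, we have $g\beta\le8\pi^2L/(\chi^2C_2)$. Fix $C_2$ large enough that
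$$122\,g\beta\le L/12.\tag{14}$$
If $d<200g$, then $d\zeta\le400C_2$ and Proposition 1 suffices. Otherwise put $M=200\lfloor d/(200g)\rfloor$. Then
$$gM\le d,\qquad M\ge\frac{d\zeta}{4C_2},\qquad\chi d\ge8000.\tag{15}$$

*Step 1: The prior.* Let the $\psi_i$ be independent with density $\frac8{3\pi}\cos^4\psi$ on $(-\pi/2,\pi/2)$. Put
$$\theta_i=1-\frac{\chi\ell}2+\frac{\chi\ell}\pi\psi_i,\qquad W_i=\cos^{-2}\psi_i,$$
and let $\nu$ be the density of $\theta_i$. Then $\theta_i\in(1-\chi\ell,1)$ and $\mathbb EW_i^2=8/3$. For $E_j:=\{x_j(N)\le\chi J_0\}$, inequality (8) gives
$$P_j^-(E_j)\le\alpha.\tag{16}$$

*Step 2: Directions and weights.* Independently of $(\theta,R)$, choose $j$ uniformly. Then choose, uniformly, disjoint batches $B_1,\dots,B_g$ of $M-1$ other routes each. Every pair $(B_b\cup\{j\},j)$ has the uniform law of Lemma 3. Let $\mathcal B$ be the set of indices $b$ whose pairs are usable, and let $u^b$ be their vectors.

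For nonempty $I\subseteq\mathcal B$, define
$$u_I=\frac1{|I|}\sum_{b\in I}u^b,\qquad\omega_I=(1-\beta)^{|I|}\beta^{|\mathcal B\setminus I|}.$$
Give all other subsets of $\{1,\dots,g\}$ weight zero. The weights sum to at most one. For fixed $j$ and batches, the vectors and weights depend only on $R$. Apply Lemma 4 and (16), then average over $j$ and the batches, to obtain
$$\sqrt\alpha\ge\mathbb E\Bigl[1_{E_j}(R)\sum_I\omega_IH(u_I)\Bigr].\tag{17}$$

By convexity, each $u_I$ satisfies the last two bounds in (10). It also belongs to the deterministic set $\mathcal U$ of averages of at most $g$ points of $d^{-2}\mathbb Z^d\cap[-1,1]^d$. This set satisfies $10|\mathcal U|\le10g(2gd^2+1)^d\le d^{4d}$.

*Step 3: A likely event.* Put $Q_b=\sum_{i\in B_b}(u_i^b)^2W_i$ for $b\in\mathcal B$, and $Q_b=0$ otherwise. For $u\in\mathcal U$, put
$$\Delta_k^\pm(u)=\mu_k(\theta\pm\theta_ju)-\mu_k(\theta),\qquad D_k(u)=\Delta_k^+(u)+\Delta_k^-(u).$$
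Consider the following four events.

(a) $R\in E_j$. At most $1/\chi$ routes receive exposure above $\chi J_0$. So this fails with probability at most $1/(\chi d)<0.001$.

(b) $|\mathcal B|\ge3g/4$. By Lemma 3 and Markov's inequality, this fails with probability at most $0.12$.

(c) $\sum_bQ_b^2\le100g$. For $b\in\mathcal B$, Cauchy–Schwarz and (10) give $Q_b^2\le\sum_{i\in B_b}(u_i^b)^2W_i^2$. Applying (11) conditionally on $(\theta,R)$ gives $\mathbb EQ_b^2\le32/3$ for every $b$. So this event fails with probability less than $0.11$.

(d) For every $u\in\mathcal U$,
$$\sum_kD_k(u)\xi_k\ge-\frac{d^2}2\sum_kD_k(u)^2-0.005.$$
For fixed $(\theta,j,u)$, the sequence $D_k(u)$ is predictable. Hence $\exp(-d^2\sum D_k\xi_k-\frac{d^4}2\sum D_k^2)$ has mean one. By Markov's inequality and a union bound, all these variables are at most $10|\mathcal U|$ with probability at least $0.9$. This implies (d), because $4(\log d)/d\le0.005$ for $d\ge8000$.

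All four events hold together with probability at least $0.66$. We now work on their intersection and bound one term of the sum in (17).

*Step 4: The weight and the prior factor.* Take $I=\{b\in\mathcal B:Q_b\le1/\beta\}$. This choice may depend on $\theta$, since (17) already contains every $I$. By (c),
$$|\mathcal B\setminus I|\le100g\beta^2\le g/4,\qquad\sum_bQ_b\le10g.$$
Thus $|I|\ge g/2$ by (b). Using $\log(1/\beta)\le1/\beta$ and $1-\beta\ge e^{-2\beta}$, we obtain
$$\omega_I\ge e^{-102g\beta}.\tag{18}$$

For $i\ne j$, passing from $\theta$ to $\theta^\pm$ shifts $\psi_i$ by $\pm a_i$, where $a_i=\pi\theta_j(u_I)_i/(\chi\ell)$. The batches are disjoint and $\theta_j\le1$, so
$$\sum_{i\in B_b}a_i^2W_i\le\frac{\beta Q_b}2\le\frac12\qquad(b\in I).$$
All other $a_i$ vanish. In particular $|a_i|<\cos\psi_i\le\pi/2-|\psi_i|$, so both shifted values remain in the support. The identity $\cos(\psi+a)\cos(\psi-a)=\cos^2\psi-\sin^2a$ shows that the product in (12) is at least
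$$\prod_{i\ne j}(1-a_i^2W_i)^2\ge\exp\Bigl(-4\sum_{i\neq j} a_i^2W_i\Bigr)\ge e^{-20g\beta}.\tag{19}$$

*Step 5: The likelihood factor.* Apply Lemma 2 in the directions $\pm\theta_ju_I$. With (10), it gives
$$\sum_k(\Delta_k^\pm)^2\le\frac{CS}{Md^2},\qquad\sum_kD_k^2\le\frac{CS}{Md^4}.$$
Identity (7) holds pointwise, so it applies to our record-dependent direction. Together with (d), it yields
$$\log\frac{\sqrt{p_{\theta^+}p_{\theta^-}}}{p_\theta}=\frac12\sum_kD_k\xi_k-\frac14\sum_k\bigl[(\Delta_k^+)^2+(\Delta_k^-)^2\bigr]\ge-\frac{CS}{Md^2}-0.005.\tag{20}$$
The two signs have cancelled the first-order noise term, leaving only the second difference $D_k$.

*Step 6: Conclusion.* Insert (18)–(20) into (17) and use (14). Since $0.66\,e^{-0.005}>1/2$,
$$\sqrt\alpha\ge\frac12\exp\Bigl(-\frac L{12}-\frac{CS}{Md^2}\Bigr).$$
By (9), $S\ge Md^2L/C$. By (15), $S\ge d^3\zeta L/C$. Combining this with Proposition 1 proves the theorem. ∎

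**Theorem 3 (Minimax restoration time).** Under Assumptions 1–3, there are $C,\rho_0>0$ and $d_0\ge2$, depending only on the plant, with the following property. For all $0<\rho\le\min\{\rho_0,\sigma^2\}$, $d\ge d_0$, $\ell\in[0,1]$ and $0<\alpha\le0.1$,
$$\frac1C\ \le\ \frac{N^*(d,\ell,\alpha)}{(\sigma/\rho)^2\,d^2L\,\bigl(1+d\ell\min\{1,\ell L\}\bigr)}\ \le\ C.$$
In the same range, the minimax time of $\mathcal R_\gamma(d)$ is of order $(\sigma/\rho)^2d^3L$, with constants that also depend on $\gamma$. If $J_*>2\Theta$, one may take $d_0=2$.

*Proof.* Combine Theorems 1 and 2. For the second claim, note that $\mathcal R_\gamma(d)$ contains $\mathcal C(d,1)$, for which $\zeta=1$. ∎

## V. A bistable instance

The instance in [1] has
$$f(y,v,\kappa)=-y(y-1)(y-3)+v-\kappa,\qquad h(w)=\frac{\tanh(w/\Theta)}{\tanh1},$$
with $V=[0,2]$, $\Theta=0.05$ and a strictly increasing rate $\varphi$. Its two candidates are the two members of $\mathcal C(2,0)$, and its visibility parameter $\varepsilon_h$ is our $\rho$. Assumptions 1 and 2 hold with $y_D=0$, $y_H=3$ and $y_D'(0)=-1/3$.

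The proof of [1, Lemma 2] constructs a continuous nondecreasing potential $Q$ such that $Q(y(t))$ is at most the exposure used by time $t$. Its value at the separator is $Q(1)=J_{\rm int}$, reported there as approximately $0.5039$. The undamaged state is nonnegative. For $J<J_{\rm int}$, the set $K(J)$ therefore lies in a compact subset of $[0,1)$. Hence $J_*\ge J_{\rm int}>2\Theta$.

For sufficiently small $\rho$, Theorem 3 thus applies to this plant with every $d\ge2$. Table I lists the three regimes. We have not computed $\rho_0$ or $C$ for this instance.

**Table I. Order of the minimax time, in units of $\sigma^2/\rho^2$**

| Range | Order of $N^*$ | Order of the initial group size |
|---|---|---|
| $d\zeta\le1$ | $d^2L$ | $d$ |
| $d\zeta\ge1$ and $\ell L\le1$ | $d^3\ell^2L^2$ | $1/(\ell^2L)$ |
| $d\zeta\ge1$ and $\ell L\ge1$ | $d^3\ell L$ | $1/\ell$ |

## VI. Discussion

The two factors in (1) have separate causes. All $d$ routes must be tried within one tolerance, so a typical test dose is of order $1/d$. Reading its effect takes about $(\sigma/\rho)^2d^2L$ samples. Variation among the toxic routes then limits how many routes can share a reading, and about $1+d\zeta$ readings are needed. Theorem 2 shows that overlapping doses, further adaptation and use of the nonlinear dynamics cannot improve this order.

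This identifies which routing differences matter in the present class. The toxic routes may differ too little to affect the choice of allocation and still determine how long that choice takes. At fixed risk, a spread below $d^{-1/2}$ costs only a constant factor, while a fixed spread costs a further factor of order $d$.

The model has one damage variable, with the same drag map and tolerance for all candidates. It therefore contains the symmetric case of [1], under our regularity conditions, but not candidates with different tolerances or drag maps. The plant is known and has no process noise. Sharp constants, the optimal dependence on the margin $\gamma$, and the case of several damaged components sharing one output remain open.
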